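# Short Proofs of the Variance and Escape Bounds for the LMS Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bitmead, Anderson and Guo proved two principal bounds on the parameter error of the LMS algorithm, and we give short, self-contained proofs of both. Firstly, for bounded stationary ergodic regressors with positive definite second moment, independent white noise and a gain in the contractive range, we recover their two-sided covariance bound and show that the covariance converges. A trace identity replaces the random stability theory used in the original proof. Secondly, for predictable regressors of norm at most one, gain $0<\mu\le2$ and martingale difference noise of bounded conditional variance, we obtain their escape probability bound by switching the regressor off at an exit time. The resulting bound is smaller than theirs and is free of the dimension. For an initial error bounded away from the threshold, it gives a mean escape time of order at least $\mu^{-2}$, with no excitation condition.

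**Keywords.** LMS algorithm, ergodic regressors, error covariance, escape time.

## INTRODUCTION

An adaptive estimator with a fixed gain never stops responding to measurement noise. Its user therefore needs to know how widely the estimates scatter in the long run, and how soon they may stray from a region in which they are safe to use. For the LMS algorithm, Bitmead, Anderson and Guo [1] addressed the first question in their Theorem 1.2 and the second in their Theorem 2.1.

How much machinery do these answers need? In [1], the first rests on a comparison of three stochastic Lyapunov equations, a Kronecker product calculation, and stability theorems for random difference equations taken from [2, 3]. The second rests on summation by parts, an energy estimate for the transition matrix, and Doob's inequality. The purpose of this paper is to obtain both from the formula for the square of the one-step transition matrix. The proofs use only elementary probability and the fact that a shift-invariant function of an ergodic sequence is constant.

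Each theorem is given a section and keeps its number from [1]. Section 1 treats the covariance, for stationary ergodic regressors independent of the noise. Section 2 treats escape, for bounded regressors which may depend on past noise. There the shorter proof also gives more: it yields Theorem 2.5 and Corollary 2.7 of [1] without their persistency of excitation hypothesis.

## 1. COVARIANCE BOUNDS FOR THE LMS ALGORITHM

Let a plant with regressor $X_k\in\mathbb R^d$ and noise $n_k$ have output $z_k=\theta_*'X_k+n_k$. The error $\theta_k$ of the LMS estimate of $\theta_*$, with gain $\mu>0$, obeys

$$\theta_{k+1}=A_k\theta_k+\mu X_kn_k,\qquad A_k=I-\mu X_kX_k',\qquad k\ge0. \tag{1.1}$$

Put $\Phi(k,i)=A_{k-1}\cdots A_i$ and $\Phi(i,i)=I$. We split the error into its free and forced responses:

$$\theta_k=\Phi(k,0)\theta_0+e_k,\qquad e_{k+1}=A_ke_k+\mu X_kn_k,\qquad e_0=0. \tag{1.2}$$

Norms are Euclidean or spectral, and symmetric matrices are compared in the semidefinite order. Squaring $A_k$ gives

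$$I-A_k^2=w_kX_kX_k',\qquad w_k=\mu(2-\mu\|X_k\|^2). \tag{1.3}$$

In particular, $\|A_k\|\le1$ whenever $\mu\|X_k\|^2\le2$.

For this section we impose the following conditions.

**Assumption 1:** The sequence $\{X_k\}$ is stationary and ergodic, $E[X_0X_0']$ is positive definite, and $b=\operatorname{ess\,sup}\|X_0\|$ satisfies $\mu b^2<2$. The sequence $\{n_k\}$ is independent of $\{X_k\}$, has zero mean, and satisfies $E[n_in_j]=\sigma^2\delta_{ij}$. Finally, $E\|\theta_0\|^2<\infty$.

This covers the setting of [1], where the noise is a martingale difference sequence with conditional variance $\sigma^2$. Define

$$\alpha=(1-\mu b^2/2)^{-1},\qquad\text{so that}\qquad 2\mu/\alpha\le w_k\le2\mu\quad\text{a.s.} \tag{1.4}$$

This is the constant $\alpha$ of [1], because ergodicity gives $\sup_k\|X_k\|=b$ almost surely.

### The free response

**Lemma 1.1:** Under Assumption 1, $\Phi(k,0)\to0$ almost surely.

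**Proof:** Since $A_k^2\le I$, the nonnegative matrices $\Phi(k,i)'\Phi(k,i)$ decrease in $k$ to a limit $W_i$, with $0\le W_i\le I$. The matrix $W_1$ is the same function of $(X_1,X_2,\dots)$ as $W_0$ is of $(X_0,X_1,\dots)$. From $\Phi(k,0)=\Phi(k,1)A_0$ we get $W_0=A_0W_1A_0$, and so, by (1.3),

$$\operatorname{tr}W_0=\operatorname{tr}W_1-w_0\,X_0'W_1X_0 .$$

By stationarity the two traces have the same mean. As $w_0>0$ and $W_1\ge0$, this forces $W_1X_0=0$ almost surely. Hence $W_0=A_0W_1A_0=W_1$. Thus $W_0$ is shift invariant, and by ergodicity it is almost surely a constant matrix $W$. Now $WX_0=0$ gives $W\,E[X_0X_0']=0$, so $W=0$. □

The conclusion of the lemma is known. Results in [2, 3] give an exponential rate, and Shi and Kozin [4] obtain such convergence from the theory of random matrix products. No rate is needed here. The principle that a quantity monotone under a measure-preserving shift must be invariant is standard in ergodic theory, but we have not seen it applied to this trace.

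### The forced response

**Theorem 1.2:** Under Assumption 1, the matrices $E[\theta_k\theta_k']$ converge, and

$$\frac{\mu\sigma^2}{2}\,I\;\le\;\lim_{k\to\infty}E[\theta_k\theta_k']\;\le\;\frac{\alpha\mu\sigma^2}{2}\,I. \tag{1.5}$$

**Proof:** Let $v_{ki}=\Phi(k,i+1)X_i$, so that $e_k=\mu\sum_{i<k}n_iv_{ki}$. The noise is white and independent of the regressors, whence

$$E[e_ke_k']=\mu^2\sigma^2\sum_{i<k}E[v_{ki}v_{ki}']. \tag{1.6}$$

By (1.3), $w_iv_{ki}v_{ki}'=\Phi(k,i+1)\Phi(k,i+1)'-\Phi(k,i)\Phi(k,i)'$. Summing over $i$ gives

$$\sum_{i<k}w_iv_{ki}v_{ki}'=I-\Phi(k,0)\Phi(k,0)'. \tag{1.7}$$

Write $D_k$ for the expectation of the right side. Comparing (1.6) and (1.7) by means of (1.4), we obtain

$$\frac{\mu\sigma^2}{2}D_k\;\le\;E[e_ke_k']\;\le\;\frac{\alpha\mu\sigma^2}{2}D_k. \tag{1.8}$$

Since $\|\Phi(k,0)\|\le1$, Lemma 1.1 and dominated convergence show that $D_k\to I$ and $E\|\Phi(k,0)\theta_0\|^2\to0$. By (1.8), $E\|e_k\|^2$ is bounded. Hence (1.2) and the Cauchy–Schwarz inequality give $E[\theta_k\theta_k']-E[e_ke_k']\to0$.

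Finally, stationarity makes $E[v_{ki}v_{ki}']$ a function of $k-i$ alone. The bounded sequence (1.6) is therefore nondecreasing, so it converges. Letting $k\to\infty$ in (1.8) proves (1.5). □

**Remark:** The theorem in [1] bounds the lower and upper limits, without asserting that they agree. If $\|X_k\|$ is constant, then $w_k=2\mu/\alpha$ and the upper bound in (1.5) is an equality.

The telescoping sum (1.7) is not new. It occurs, under a trace, in the proof of Lemma A.1 of [1], where it serves the escape bound rather than the covariance bound. The monotonicity of (1.6) appears for independent samples in Jain et al. [5]. Their short analysis gives an upper covariance bound and permits unbounded regressors, but its use of independence between samples excludes the present setting.

## 2. ESCAPE BOUNDS FOR THE LMS ALGORITHM

We now allow the regressor to depend on earlier noise, as it does under feedback. Assumption 1 is replaced by the following.

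**Assumption 2:** For a filtration $\{F_k,\ k\ge-1\}$ and every $k\ge0$, the vector $X_k$ is $F_{k-1}$-measurable and $n_k$ is $F_k$-measurable. Moreover $0<\mu\le2$, $\sigma>0$ and, almost surely,

$$\|X_k\|\le1,\qquad E[n_k\mid F_{k-1}]=0,\qquad E[n_k^2\mid F_{k-1}]\le\sigma^2. \tag{2.1}$$

This includes the hypotheses of Theorem 2.1 of [1], in which $\mu$ is at most one and the conditional variance equals $\sigma^2$.

### 2.1 Bounds which need no excitation

**Theorem 2.1:** Let Assumption 2 hold, and let $\theta_0$ be any random vector. For integers $0\le N_0\le N$, $M>0$ and $\lambda\in(0,1)$, put

$$\varepsilon=\frac{\mu\sigma\sqrt N}{(1-\lambda)M}.$$

Then

$$P\Big(\max_{N_0\le n\le N}\|\theta_n\|\ge M\Big)\;\le\;P\big(\|\Phi(N_0,0)\|\,\|\theta_0\|\ge\lambda M\big)+\min(1,\varepsilon^2). \tag{2.2}$$

The same holds if both events are defined with $>$ in place of $\ge$.

**Remark:** The last term in Theorem 2.1 of [1] is

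$$\frac{\sigma(\mu\sqrt N+\mu^{3/2}N\sqrt d)}{(1-\lambda)M}=\varepsilon\big(1+\sqrt{\mu dN}\big).$$

Since $\min(1,\varepsilon^2)\le\varepsilon$, that theorem follows from (2.2) for all values of its parameters.

The proof is in the Appendix. It is an instance of Kushner's method of stopped Lyapunov functions [6], applied to $\|e_k\|^2$. What makes it short is that the stopped response is again an LMS response, with the regressor set to zero after the stopping time. A one-step mean square estimate therefore suffices. The same estimate controls the mean time to escape.

**Corollary 2.2:** Let Assumption 2 hold, and suppose that $\|\theta_0\|\le\lambda M$ almost surely, where $M>0$ and $\lambda\in(0,1)$. Then $\tau=\inf\{k\ge0:\|\theta_k\|>M\}$ satisfies

$$E\tau\;\ge\;\left[\frac{(1-\lambda)M}{\mu\sigma}\right]^2. \tag{2.3}$$

Corollary 2.2 of [1] gives the lower bound $\mu^{-3/2}(1-\lambda)M/(2\sigma\sqrt d)$ for small $\mu$. This follows from (2.3) as soon as $\mu\le4d(1-\lambda)^2M^2/\sigma^2$.

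**Remark:** When $d\ge2$, neither $\varepsilon^2$ in (2.2) nor the right side of (2.3) can be improved by a constant factor. Take $\theta_0=0$, let the $n_k$ be independent and equal to $\pm\sigma$ with equal probabilities, and let $X_k$ be a unit vector orthogonal to $\theta_k$, chosen as a measurable function of $\theta_k$. Then $A_k\theta_k=\theta_k$, and so $\|\theta_k\|^2=k\mu^2\sigma^2$ on every path. The level $M=\mu\sigma\sqrt N$ is reached at time $N$ with probability one. For general $M$ we have $\tau=\lfloor M^2/(\mu\sigma)^2\rfloor+1$. Now let $\lambda\downarrow0$, and for (2.3) take $M$ large.

### 2.2 Comparison with the persistently exciting case

Theorem 2.5 and Corollary 2.7 of [1] make the additional assumption that

$$\|\Phi(n,i)\|\le c\rho^{\,n-i}\quad\text{for some }c>0,\ 0<\rho<1. \tag{2.4}$$

Write $\kappa=1+\mu c/(1-\rho)$. The first of those results is (2.2) with last term $\kappa\varepsilon$. The second is (2.3) with its right side divided by $3\kappa^2$. Since $\kappa\ge1$, both follow from Section 2.1, and (2.4) is not needed for either.

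The difference between the lower bounds of order $\mu^{-3/2}$ and $\mu^{-2}$ in [1] is thus due to the method of estimation. Excitation still matters in other ways. For example, under (2.4), noise bounded by $B$ gives $\|e_k\|\le\mu cB/(1-\rho)$ for all $k$, whereas the error in the preceding remark grows without limit.

## 3. CONCLUSIONS

Both principal theorems of [1] have been derived, under hypotheses no stronger than the original ones, from the identity (1.3). For stationary ergodic regressors, its trace shows that the initial error is forgotten, and its telescoped form bounds the covariance. For predictable regressors, the contraction it expresses shows that each step adds at most $\mu^2\sigma^2$ to the mean square forced response, even after stopping.

We have not treated the upper bound on the escape time, the growth of local peaks, or the bounds involving the tails of the noise (Theorems 2.3, 2.4 and 2.8 of [1]). Nor does Lemma 1.1 supply a rate of convergence.

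## APPENDIX

**Proof of Theorem 2.1:** Let $a=(1-\lambda)M$ and $T=\inf\{k:\|e_k\|\ge a\}$. Put

$$u_k=e_{\min(k,T)},\qquad Y_k=X_k\mathbf 1_{\{T>k\}}.$$

As $e_k$ is $F_{k-1}$-measurable, so are $u_k$ and $Y_k$. By (1.2),

$$u_{k+1}=(I-\mu Y_kY_k')u_k+\mu Y_kn_k,\qquad u_0=0.$$

The matrix in this recursion has norm at most one by (1.3), so each $u_k$ is square integrable. The two terms on the right are orthogonal in $L^2$ by (2.1). Therefore

$$E\|u_{k+1}\|^2\le E\|u_k\|^2+\mu^2\sigma^2P(T>k).$$

Since $\|u_N\|\ge a$ on $\{T\le N\}$, summing over $k$ gives

$$a^2P(T\le N)\;\le\;E\|u_N\|^2\;\le\;\mu^2\sigma^2\sum_{k=0}^{N-1}P(T>k). \tag{A1}$$

The sum is at most $N$, so $P(T\le N)\le\min(1,\varepsilon^2)$.

On $\{T>N\}$, for $N_0\le n\le N$, (1.2) and $\|A_k\|\le1$ give

$$\|\theta_n\|<\|\Phi(N_0,0)\|\,\|\theta_0\|+(1-\lambda)M.$$

So if $\|\theta_n\|\ge M$ for such an $n$, then either $T\le N$ or $\|\Phi(N_0,0)\|\,\|\theta_0\|>\lambda M$. This proves both forms of (2.2). □

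**Proof of Corollary 2.2:** If $\|\theta_k\|>M$, then $\|e_k\|>a$ by (1.2), and hence $\tau\ge T$. If $P(T=\infty)>0$, then $E\tau=\infty$. Otherwise, letting $N\to\infty$ in (A1) gives $a^2\le\mu^2\sigma^2ET\le\mu^2\sigma^2E\tau$. □
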